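# WHEN SYMMETRY EXPLAINS WHAT CORRELATIONS CANNOT SEE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

To show that correlational queries cannot learn a Boolean function up to a renaming of its coordinates, one usually exhibits a group of renamings that changes the function and changes no correlation noticeably. We ask whether every unlearnable function has such a group. The answer depends on the number of relevant coordinates, and the threshold is $\log^2 n/\log\log n$. Up to that arity, with no assumption on the Fourier spectrum, polynomially many queries of inverse-polynomial tolerance suffice exactly when no such group exists. At every larger order of arity there is an explicit function that is unlearnable although every group that moves it is detected by a single query. At arity $a$, the worst-case gap between the true cost and the best bound from a group is $2^{\Theta(\sqrt{a\log a})}$, up to factors polynomial in $n$. This is the growth rate of Landau's function, the largest order of a permutation of $a$ points. The largest order of an element governs the gap in every ambient permutation group, up to a polynomial for soluble groups and a quasi-polynomial in general.

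## 1 INTRODUCTION

Correlational statistical queries are a standard abstraction of gradient training. Anonymous (2026) studies them on the *orbit* of a Boolean function: the learner knows the function and does not know where its coordinates have been placed. At logarithmic arity, the orbit is learnable exactly when the leap of the function is bounded, and for definable targets this is captured by a logic $\mathsf{sFOM}$. At larger arity the leap no longer decides the matter.

That paper proves one lower bound on each side of this boundary, and the two proofs have the same form. Its Proposition B.6 fixes the coordinates that a search can reach and permutes all the others. Its Theorem B.4 transposes coordinates within pairs, which preserves a multiplexer and moves a secret parity. Each time, a *subgroup* of the symmetric group moves the target substantially, while any single query has almost the same answer throughout the subgroup. The alignment bound of Abbe & Boix-Adserà (2022) is the general form of this argument.

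We ask whether the argument is complete. If an orbit cannot be learned, must some subgroup be responsible?

### 1.1 Our Results

Inputs are uniform on $\{-1,1\}^n$. A family $f=(f_n)$ is *query-learnable* if its orbit can be learned to error $\varepsilon$ with $\mathrm{poly}(n,1/\varepsilon)$ correlational queries of inverse-polynomial tolerance. Running time is not counted, just as it is not counted in the lower bounds above.

The family is *hidden by symmetry* if there are subgroups $H$ that change $f_n$ on about an $\varepsilon$ fraction of inputs or more, while every correlation has variance over $H$ smaller than any inverse polynomial in $n/\varepsilon$. Definition 3.2 makes this precise. Such a family is never query-learnable. Our first result is the converse.

**Theorem 1.1** (restated as Theorem 6.1). *A family of arity $O(\log^2 n/\log\log n)$ is query-learnable if and only if it is not hidden by symmetry.*

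The functions here are arbitrary. They may have super-polynomially many Fourier coefficients, all of them negligible. The arity bound is optimal, even for targets in the width-one part of the visible logic.

**Theorem 1.2** (restated as Theorem 6.2). *For every $\mathsf{FOM}$-definable $a(n)\le n$ with $a(n)=\omega(\log^2 n/\log\log n)$, some family in $\mathsf{sFOM}_1$ of arity at most $a(n)$ is neither query-learnable nor hidden by symmetry.*

The threshold is the arity at which permutations of the relevant coordinates can first have super-polynomial order. Element orders play the same role when the unknown renaming comes from any group $G\le S_n$. Write $\mathrm{meo}(G)$ for the maximal order of an element of $G$. Write $\mathrm{Cost}_G$ for the query cost of the $G$-orbit, and $\mathrm{Blind}_G$ for the largest inverse variance achieved by a subgroup that moves the target (Section 3).

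**Theorem 1.3** (restated as Theorem 6.3). *For every $G\le S_n$, the ratio $\mathrm{Cost}_G/\mathrm{Blind}_G$ is at most $\mathrm{meo}(G)\cdot 2^{O(\log^6 n)}$, and at most $\mathrm{meo}(G)\cdot n^{O(1)}$ if $G$ is soluble. After $O(\log n)$ fixed coordinates are adjoined, some target makes the ratio at least $\mathrm{meo}(G)^{1/6}/n^{O(1)}$.*

### 1.2 Our Techniques

The learner maintains a coset of a subgroup $H$ that contains the unknown renaming. If some correlation varies over $H$, then the target has a sizable component $v$ in a low-dimensional representation of $H$, and the learner measures that component. The measurement confines the renaming to a translate of the set $B$ of elements that *almost* fix $v$.

This set need not be a group, so the learner passes to the group it generates. That group is smaller than $H$ provided the tolerance is fine compared with the reciprocal of the diameter of its Cayley graph. Diameter bounds for permutation groups then give the upper bounds.

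The counterexample shows that this loss is real. From a permutation of very large order $N$ we build a Boolean *dial* with $N$ positions. Turning it by a few positions changes it on a negligible fraction of inputs, and a secret parity moves with every turn. The small turns therefore form a hard family. However, every nontrivial subgroup of turns contains large turns, which one query detects.

### 1.3 Other Related Work

**Lower Bounds from Symmetry.** Abbe & Boix-Adserà (2022) bound equivariant gradient descent by the $G$-alignment of the target minus an invariant baseline. Our variance is that alignment with the best baseline. They prove converses for *weak* learning under the full groups of signed permutations and of rotations. For learning to small error, the leap gives matching bounds at constant arity (Abbe et al., 2023; Joshi et al., 2024) and at logarithmic arity (Anonymous, 2026). Latourelle-Vigeant & Misiakiewicz (2026) derive upper and lower bounds for multi-index models from the representations of the orthogonal group.

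**General Characterizations.** The statistical-query dimension (Blum et al., 1994) and its strong versions (Simon, 2007; Szörényi, 2009; Feldman, 2012) characterize the query cost of any class. Their hardness certificates are arbitrary subfamilies of the class. We determine when, for an orbit, the subfamily can be taken to be a coset of a subgroup. For Boolean targets under a known distribution, correlational queries simulate all statistical queries (Bshouty & Feldman, 2002), so our results hold in that model too.

**Diameters.** That an almost invariant vector forces a large diameter is the standard link between Kazhdan constants and diameters. We import the bounds of Babai & Seress (1992) and Helfgott & Seress (2014). Lemma 4.3 is a version of the results of Eberhard et al. (2026), who bound diameters in terms of composition factors and exponents of abelian sections. We prove the form we need and claim no novelty for it.

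In the counterexample, the permutation is Landau's (1903), and the small turns form a Bohr set. Placing a secret parity behind a selector is taken from Theorem B.4 of Anonymous (2026).

### 1.4 Open Problems

**Open Problem 1.4.** Can the factor $2^{O(\log^6 n)}$ in Theorem 1.3 be replaced by a polynomial in $n$ and $\mathrm{Blind}_G$? The proof needs a spectral gap only in representations of dimension at most $\mathrm{Blind}_G$.

**Open Problem 1.5.** Above the threshold, is there a structured class of approximate subgroups that accounts for every unlearnable orbit? Up to what arity do Bohr sets of subgroups suffice?

## 2 PRELIMINARIES

Logarithms are to base 2. For functions on $\{-1,1\}^n$, put $\langle f,g\rangle=\mathbb E_x[f(x)g(x)]$ and $\|f\|^2=\langle f,f\rangle$. The characters are $\chi_S(x)=\prod_{i\in S}x_i$, and $\hat f(S)=\langle f,\chi_S\rangle$. A *Boolean* function takes values in $\{-1,1\}$. Its *arity* is the number of coordinates on which it depends.

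For $\sigma\in S_n$, let $x\circ\sigma=(x_{\sigma(1)},\dots,x_{\sigma(n)})$ and $(\sigma f)(x)=f(x\circ\sigma)$. This is a left action by orthogonal maps, and $\sigma\chi_S=\chi_{\sigma(S)}$. For $G\le S_n$, the *$G$-orbit* of $f$ is $\{\sigma f:\sigma\in G\}$, and $\mathrm{Aut}_G(f)=\{\sigma\in G:\sigma f=f\}$. We omit the subscript when $G=S_n$.

The *diameter* of a finite group $K$ is the least $D\ge 1$ such that $B^D=K$ for every generating set $B=B^{-1}$ containing the identity. Section A lists the facts we import and recalls the logics $\mathsf{FOM}$ and $\mathsf{sFOM}_1$.

## 3 THE LEARNING MODEL

A *correlational query* of tolerance $\tau$ is a function $\psi$ with values in $[-1,1]$. When the target is $g$, any number within $\tau$ of $\langle g,\psi\rangle$ is a legal answer.

**Definition 3.1** (Cost). $\mathrm{Cost}_G(f,\varepsilon)$ is the least integer $T\ge1$ for which some deterministic learner does the following. For every target in the $G$-orbit of $f$ and all legal answers, it makes at most $T$ queries of tolerance $1/T$ and outputs a Boolean hypothesis of error at most $\varepsilon$. A family is *query-learnable* if $\mathrm{Cost}(f_n,\varepsilon)\le\mathrm{poly}(n,1/\varepsilon)$.

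Every family in the polynomial-time class $\mathsf{Learn}$ of Anonymous (2026) is query-learnable.

**Definition 3.2** (Hiding by symmetry). Let $f$ be Boolean, let $h$ be uniform in $H\le S_n$, and put $f_H=\mathbb E_h[hf]$. The *spread* and the *visibility* of $H$ are
$$V_H(f)=\|f-f_H\|^2,\qquad \lambda_H(f)=\max_{\|\psi\|\le1}\mathrm{Var}_h\,\langle hf,\psi\rangle .$$
Define
$$\mathrm{Blind}_G(f,\varepsilon)=\max\{1/\lambda_H(f)\;:\;H\le G,\ V_H(f)>\varepsilon\},$$
with value 1 if no subgroup qualifies. A family is *hidden by symmetry* if $\mathrm{Blind}(f_n,\varepsilon)$ is not bounded by a polynomial in $n$ and $1/\varepsilon$.

The function $f_H$ is the orthogonal projection of $f$ onto the $H$-invariant functions. Hence $V_H(f)=1-\|f_H\|^2=2\Pr_{h,x}[(hf)(x)\ne f(x)]$. Allowing cosets would change nothing, because the action is orthogonal. Nor would allowing a baseline other than $f_H$, because a second moment is smallest about the mean.

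For example, in Theorem B.4 of Anonymous (2026), the group generated by the $k$ transpositions has spread $\frac34(1-2^{-k})$ and visibility at most $2^{-k}$.

The standard second-moment argument gives the following bound.

**Proposition 3.3** (proved in Section B). $\mathrm{Blind}_G(f,6\varepsilon)\le\mathrm{Cost}_G(f,\varepsilon)^3+\varepsilon^{-2}$.

## 4 THE UPPER BOUND: DESCENDING THROUGH SUBGROUPS

Let $D_G(f)$ be the least $D\ge1$ such that $B^D$ is a group for every set $B=B^{-1}$ with $\mathrm{Aut}_G(f)\subseteq B\subseteq G$.

**Theorem 4.1** (Subgroup descent, proved in Section B). *Let $f$ be Boolean, $G\le S_n$ and $\beta=\mathrm{Blind}_G(f,\varepsilon)$. The $G$-orbit of $f$ can be learned to error $\varepsilon$ with at most $\beta\log|G|$ queries of tolerance $1/(5\beta D_G(f))$. The hypothesis lies in the orbit.*

Only the tolerance depends on the diameter. Two lemmas bound that quantity.

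**Lemma 4.2** (proved in Section B). *If $f$ has arity at most $a$, where $a\ge2$, then $D_{S_n}(f)\le 2^{O(\sqrt{a\log a})}+n^3$.*

**Lemma 4.3** (proved in Section B). *Every $H\le S_n$ has diameter at most $\mathrm{meo}(H)\cdot2^{O(\log^6n)}$. If $H$ is soluble, its diameter is at most $\mathrm{meo}(H)\cdot n^{O(1)}$.*

## 5 THE LOWER BOUND: A DIAL

**Theorem 5.1** (The dial, proved in Section B). *Let $c$ be a permutation of $b$ coordinates whose cycles have distinct lengths, all at least 8, and let $N$ be its order. There is a Boolean function $f$ of these coordinates and of $O(\log b)$ further coordinates, fixed by $c$, with the following properties in every ambient dimension $n$.*

1. *Every $H\le S_n$ either fixes $f$ or has $\lambda_H(f)\ge2^{-17}n^{-7}$.*
2. $\mathrm{Cost}_{\langle c\rangle}(f,1/12)=\Omega(N^{1/6})$.

The function has four branches. A *label* exposes every group that moves one of the further coordinates. A *frame* exposes every remaining group that does not act by powers of $c$. The *dial* exposes every nontrivial group of powers of $c$. The *secret* makes small turns of the dial matter. The tests that prove part 1 take values in $[-1,1]$, so they are legal queries.

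## 6 THE THRESHOLD AND THE GAP

**Theorem 6.1** (restatement of Theorem 1.1, proved in Section B). *Every Boolean $f$ of arity at most $a$, where $a\ge2$, satisfies*
$$\mathrm{Cost}(f,\varepsilon)\le\big(2^{O(\sqrt{a\log a})}+O(n^3)\big)\cdot\mathrm{Blind}(f,\varepsilon).$$
*Hence a family of arity $O(\log^2n/\log\log n)$ is query-learnable if and only if it is not hidden by symmetry.*

**Theorem 6.2** (restatement of Theorem 1.2, proved in Section B). *Let $a=a(n)\le n$ be $\mathsf{FOM}$-definable and tend to infinity. There is a presented family $f\in\mathsf{sFOM}_1$ of arity at most $a$ such that, for all large $n$ and all $\varepsilon>0$,*
$$\mathrm{Blind}(f_n,\varepsilon)\le2^{17}n^7\qquad\text{and}\qquad\mathrm{Cost}(f_n,1/12)\ge2^{\Omega(\sqrt{a\log a})}.$$
*If $a=\omega(\log^2n/\log\log n)$, this family is neither hidden by symmetry nor query-learnable.*

**Theorem 6.3** (restatement of Theorem 1.3, proved in Section B). *Let $G\le S_n$ with $n\ge2$.*

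1. *For all Boolean $f$ and all $\varepsilon>0$, $\mathrm{Cost}_G(f,\varepsilon)\le\mathrm{meo}(G)\cdot2^{O(\log^6n)}\cdot\mathrm{Blind}_G(f,\varepsilon)$. If $G$ is soluble, the middle factor is $n^{O(1)}$.*
2. *Let $G$ act on $n+O(\log n)$ coordinates by fixing the new ones. Some Boolean $f$ has $\mathrm{Blind}_G(f,\varepsilon)=O(n^7)$ for all $\varepsilon>0$, and $\mathrm{Cost}_G(f,1/12)=\Omega(\mathrm{meo}(G)^{1/6})$.*

## REPRODUCIBILITY STATEMENT

There are no experiments. Section A states the imported results, and Section B proves everything else. The imported diameter bounds and Fact A.4 rely on the classification of finite simple groups. Theorems 4.1, 5.1 and 6.2 do not.

## A BACKGROUND ON GROUPS AND ON THE LOGIC

### A.1 Permutation Groups

Call a group *semisimple* if it is a direct product of nonabelian finite simple groups.

**Fact A.1** (Babai & Seress, 1992). Every subgroup of $S_m$ has diameter at most $\exp((1+o(1))\sqrt{m\ln m})$. A direct product of $r$ nonabelian simple groups, each of diameter at most $\Delta$, has diameter $O(r^3\Delta^2)$.

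**Fact A.2** (Helfgott & Seress, 2014, Corollary 1.2). Every transitive subgroup of $S_m$ has diameter at most $\exp(O(\log^4m\log\log m))$.

**Fact A.3** (Dixon, 1968). Every soluble subgroup of $S_m$ has derived length $O(\log m)$.

The same bound holds for a soluble section $K/M$ of $S_m$. Indeed, if $X\le K$ is minimal with $XM=K$, then $X\cap M$ lies in the Frattini subgroup of $X$, which is nilpotent. So $X$ is soluble, and it maps onto $K/M$.

**Fact A.4.** Every nonabelian finite simple group has order divisible by 4 and has a soluble outer automorphism group.

### A.2 The Logic

$\mathsf{FOM}$ is first-order logic with order, BIT and majority quantifiers. It defines exactly the families in DLOGTIME-uniform $\mathsf{TC}^0$ (Barrington et al., 1990). It expresses counting, and also iterated addition, iterated multiplication and division of integers of polynomial length (Hesse et al., 2002).

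The next two notions are those of Anonymous (2026). A family is *presented* if its set of relevant coordinates is $\mathsf{FOM}$-definable. An $\mathsf{FOM}$-definable family lies in $\mathsf{sFOM}_1$ if each $f_n$ has a sequence of Boolean features $\psi_0=1,\psi_1,\psi_2,\dots$, where $\psi_i$ reads a set $C_i$ of coordinates and $C_0=\emptyset$, with the following properties.

- Each set $F_i=C_i\setminus\bigcup_{j<i}C_j$ has at most one element.
- For each $i\ge1$ there is a set $S$ with $F_i\subseteq S\subseteq C_i$ and $\hat\psi_i(S)\neq0$, at which the residual has a coefficient of magnitude at least $1/\mathrm{poly}(n)$. The residual is $f_n$ minus its projection onto the span of the earlier features.
- The function $f_n$ is the sign of a weighted sum of the features. The weights have polynomial precision, and the features and weights are $\mathsf{FOM}$-definable.

## B PROOFS

Both lower bounds use the following standard lemma.

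**Lemma B.1.** *Let $g$ be a random member of the $G$-orbit of $f$. Let $g_0$ be a fixed real function with $\mathbb E_x|g_0(x)|\le1-3\varepsilon$. Suppose that $\mathbb E_g\langle g-g_0,\psi\rangle^2\le\lambda$ whenever $\|\psi\|\le1$. Then $\mathrm{Cost}_G(f,\varepsilon)^3+\varepsilon^{-2}\ge1/\lambda$.*

*Proof.* Take a learner of cost $T$. We may assume $\lambda T^3<1$. Answer each query $\psi$ with $\langle g_0,\psi\rangle$. The resulting run does not depend on $g$.

By Markov's inequality, each answer is illegal for $g$ with probability at most $\lambda T^2$. So with probability at least $1-\lambda T^3>0$, the first $T$ answers are all legal. The learner therefore halts within $T$ queries, with a fixed hypothesis $\phi$.

Whenever all the answers are legal for $g$, correctness gives $\langle g,\phi\rangle\ge1-2\varepsilon$. Since $\langle g_0,\phi\rangle\le1-3\varepsilon$, this forces $\langle g-g_0,\phi\rangle\ge\varepsilon$, an event of probability at most $\lambda/\varepsilon^2$. Thus $1-\lambda T^3\le\lambda/\varepsilon^2$. ∎

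**Proof of Proposition 3.3.** Let $H\le G$ have $V_H(f)>6\varepsilon$. Then
$$\mathbb E_x|f_H(x)|\le\|f_H\|=\sqrt{1-V_H(f)}\le1-3\varepsilon.$$
Apply Lemma B.1 with $g=hf$ for $h$ uniform in $H$, with $g_0=f_H$, and with $\lambda=\lambda_H(f)$. ∎

**Proof of Theorem 4.1.** Write $D=D_G(f)$ and $\tau=1/(5\beta D)$. The learner keeps an element $\sigma\in G$ and a subgroup $H$ with two properties: $\mathrm{Aut}_G(f)\le H\le G$, and the target equals $\sigma h_*f$ for some unknown $h_*\in H$. It starts from $\sigma=1$ and $H=G$.

*Stopping.* If $V_H(f)\le\varepsilon$, the learner outputs $\sigma f$. Both $f$ and $h_*f$ lie within $\sqrt\varepsilon$ of $f_H$, so the error is $\frac14\|f-h_*f\|^2\le\varepsilon$.

*The visible subspace.* Otherwise $\lambda:=\lambda_H(f)\ge1/\beta$. Put $r=f-f_H$, and define the covariance operator
$$\Sigma\psi=\mathbb E_{h\in H}\big[\langle hr,\psi\rangle\,hr\big].$$
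It is positive semidefinite and commutes with $H$. Its trace is $V_H(f)\le1$ and its largest eigenvalue is $\lambda$. Let $W$ be the eigenspace for $\lambda$, let $\Pi$ be the orthogonal projection onto $W$, and let $d=\dim W$. Then $\Pi$ commutes with $H$, and $d\le1/\lambda\le\beta$.

Each $hr$ is orthogonal to the $H$-invariant functions, so $\Sigma f_H=0$ and hence $\Pi f_H=0$. The vector $v=\Pi f=\Pi r$ therefore satisfies
$$\mathbb E_h[hv]=0,\qquad\|v\|^2=\mathbb E_h\|\Pi hr\|^2=\mathrm{tr}(\Pi\Sigma)=\lambda d.\tag{1}$$

*The queries.* Let $w_1,\dots,w_d$ be an orthonormal basis of $W$. We have $w_i=\lambda^{-1}\Sigma w_i$ and $|r|\le2$ pointwise. So at every input
$$|w_i(x)|\le2\lambda^{-1}\,\mathbb E_h|\langle hr,w_i\rangle|\le2/\sqrt\lambda,$$
by the Cauchy–Schwarz inequality. Thus $\frac12\sqrt\lambda\,\sigma w_i$ is a legal query, and its exact value is $\frac12\sqrt\lambda\,\langle h_*v,w_i\rangle$. The $d$ answers give a vector $u\in W$ with
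$$\|u-h_*v\|\le2\tau\sqrt{d/\lambda}=\eta\|v\|,\qquad\text{where }\eta=2\tau/\lambda.$$

*The update.* The learner picks any $h_1\in H$ with $\|u-h_1v\|\le\eta\|v\|$. One exists, since $h_*$ qualifies. Then $h_1^{-1}h_*$ belongs to
$$B=\{h\in H:\|hv-v\|\le2\eta\|v\|\}.$$
The set $B$ is closed under inverses. It contains $\mathrm{Aut}_G(f)$, because an element of $H$ that fixes $f$ also fixes $\Pi f$. The learner replaces $\sigma$ by $\sigma h_1$ and $H$ by the group generated by $B$. Both properties are preserved.

*Progress.* Suppose that $B$ generates $H$. Then $H=B^D$, and the triangle inequality gives $\|hv-v\|\le2\eta D\|v\|$ for every $h\in H$. Averaging over $h$ and using (1),
$$\|v\|\le2\eta D\|v\|=\frac{4\tau D}{\lambda}\|v\|\le\tfrac45\|v\|.$$
This is impossible, since $v\ne0$. So each round at least halves $|H|$. The trivial group has spread zero, so there are at most $\log|G|$ rounds, each with at most $\beta$ queries. ∎

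**Proof of Lemma 4.2.** If $n\le2a$, apply Fact A.1 directly. Otherwise let $Z$ be the set of irrelevant coordinates, so that $|Z|>n/2>2$. Let $B=B^{-1}$ contain $\mathrm{Aut}(f)$, and hence $\mathrm{Sym}(Z)$. Let $K$ be the group generated by $B$, and let $\Omega$ be the $K$-orbit containing $Z$.

For each $k\in K$, the group $K$ contains the conjugate $\mathrm{Sym}(kZ)$. The sets $kZ$ cover $\Omega$, and each of them meets $Z$. So $K$ contains $\mathrm{Sym}(\Omega)$.

In particular $K$ is transitive on the two-element subsets of $\Omega$, of which there are fewer than $n^2/2$. A fixed pair in $Z$ is therefore carried to any pair in $\Omega$ by a word in $B$ of length at most $n^2/2-1$. Conjugating the transposition of that fixed pair shows that every transposition of $\Omega$ lies in $B^{n^2}$. Hence $\mathrm{Sym}(\Omega)\subseteq B^{n^3}$.

Finally, $\mathrm{Sym}(\Omega)$ is the kernel of the action of $K$ on the complement of $\Omega$, which has at most $a$ points. By Fact A.1, every coset of this kernel contains a word of length $2^{O(\sqrt{a\log a})}$. ∎

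**Proof of Lemma 4.3.** *A normal series.* We first show by induction on $n$ that $H$ has a series of normal subgroups with at most $\log n$ semisimple factors and at most $2\log n+1$ other factors, all soluble.

This is clear if $H$ is soluble. Otherwise let $R$ be its soluble radical. The socle $S/R$ of $H/R$ is a product of $r\ge1$ nonabelian simple groups and has trivial centralizer. By Fact A.4, $4^r$ divides $n!$, so $r<n/2$. Let $M$ be the kernel of the action of $H$ on the $r$ factors. Then $M/S$ embeds in the product of their outer automorphism groups, so it is soluble. Since $H/M$ embeds in $S_r$, the induction applies to it.

Refine each soluble factor by its derived series, using Fact A.3. This gives normal subgroups $H=N_0\ge\dots\ge N_k=1$ with $O(\log^2n)$ abelian factors and at most $\log n$ semisimple ones.

Put $K_0=H$. Let $K_{i+1}=[K_i,K_i]$ if $N_i/N_{i+1}$ is abelian, and $K_{i+1}=K_i\cap N_{i+1}$ otherwise. Each $K_i$ is normal in $H$ and contained in $N_i$, so $K_k=1$. At a step of the second kind, $K_i/K_{i+1}$ is isomorphic to a normal subgroup of $N_i/N_{i+1}$. It is thus a product of at most $n$ nonabelian simple groups.

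*The semisimple factors.* Let $T$ be one of those simple groups, viewed as a quotient of $K_i$. Consider the kernels of $K_i$ on its orbits. Each maps either trivially or onto $T$. Their iterated commutator lies in their intersection, which is trivial. Since $T$ is perfect, they cannot all map onto $T$. So $T$ is a quotient of a transitive group of degree at most $n$.

Passing to a quotient does not increase the diameter. Facts A.1 and A.2 therefore bound the diameter of $K_i/K_{i+1}$ by some $\Delta=2^{O(\log^5n)}$.

*Short generators.* Fix a generating set $B=B^{-1}$ of $H$ containing the identity. Let $\ell_i\ge1$ be least such that $B^{\ell_i}\cap K_i$ generates $K_i$. Then $\ell_0=1$. At a semisimple step, Schreier's lemma gives $\ell_{i+1}\le(2\Delta+1)\ell_i$.

At an abelian step, the commutators of the generators of $K_i$ have length at most $4\ell_i$, and their normal closure in $H$ is $K_{i+1}$. Let $X_j$ be generated by their conjugates under $B^j$. If $X_{j+1}=X_j$, then $X_j$ is normal in $H$. Each strict increase at least doubles the order, so $X_j=K_{i+1}$ for some $j\le\log|H|\le n^2$. Hence $\ell_{i+1}\le4\ell_i+2n^2$.

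The two recurrences give $\ell_i\le2^{O(\log^6n)}$ for all $i$. If $H$ is soluble, there are only $O(\log n)$ steps, all abelian, and $\ell_i\le n^{O(1)}$.

*Summing over the series.* An abelian factor $K_i/K_{i+1}$ is generated by the images of at most $n^2$ elements of $B^{\ell_i}\cap K_i$, each of order at most $\mathrm{meo}(H)$. So each of its cosets contains a word of length at most $n^2\,\mathrm{meo}(H)\,\ell_i$. For a semisimple factor the bound is $\Delta\ell_i$. Every element of $H$ is a product of one such word for each $i$, and adding the lengths proves both claims. ∎

**Proof of Theorem 5.1.** Let the cycles of $c$ have lengths $L_1,\dots,L_m$, so that $N=\mathrm{lcm}(L_1,\dots,L_m)$. Name the $b$ *cycle coordinates* $(i,u)$ with $u\in\mathbb Z/L_i$, where $c(i,u)=(i,u+1)$. We write $x$ for their values.

Put $t=\lceil\log(4b^2)\rceil$. Add $t+5$ *control coordinates* $s_1,s_2,s_3,z_1,z_2,y_1,\dots,y_t$. We define the four branches in turn.

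*The label.* List the controls other than $s_1$ as $w_1,\dots,w_q$, where $q=t+4$. Let $\mathrm{Label}=(-1)^j$, where $j$ is the first index with $w_j=1$, or $j=q+1$ if there is none.

Put $\nu_j=(-1)^j\,\mathbb E[\mathrm{Label}\mid w_1=\dots=w_{j-1}=-1]$. Then $\nu_{q+1}=1$ and $\nu_j=(1-\nu_{j+1})/2$. Read backwards, the sequence begins $1,0,\frac12,\frac14,\frac38$ and then stays in $(\frac14,\frac12)$.

The mean of the label is $-\nu_1\in(-\frac12,-\frac14)$. Its coefficient at $w_j$ is $(-1)^j2^{-j}(1+\nu_{j+1})$, which has sign $(-1)^j$ and magnitude in $[2^{-j},2^{1-j}]$. So the mean and the $q$ degree-one coefficients are nonzero and pairwise distinct. All of them are multiples of $2^{-q}$.

*The frame.* Define the integer polynomial
$$P(x)=\sum_{i,u}\big(x_{i,u}+x_{i,u}x_{i,u+1}+x_{i,u}x_{i,u+1}x_{i,u+3}\big)+2\sum_{i<j}\ \sum_{u\equiv u'\ (\mathrm{mod}\ \gcd(L_i,L_j))}x_{i,u}x_{j,u'}.$$
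Then $cP=P$ and $|P|\le3b+b^2\le2^{t-1}$.

We claim that a permutation fixing $P$ acts on the cycle coordinates as a power of $c$. The quadratic monomials with coefficient 1 are the edges of $m$ disjoint polygons of distinct lengths. So the permutation acts on each polygon by a rotation or a reflection.

A cubic monomial has cyclic gaps $(1,2,L_i-3)$, which are three distinct numbers. A reflection reverses their cyclic order, so it does not preserve $P$. The permutation therefore rotates polygon $i$ by some amount $e_i$.

The monomials with coefficient 2 force $e_i\equiv e_j$ modulo $\gcd(L_i,L_j)$. By the Chinese remainder theorem for general moduli, a single integer is congruent to $e_i$ modulo $L_i$ for every $i$. This proves the claim.

Let $\mathrm{Frame}(x,y)=\mathrm{sign}\big(2P(x)+\sum_j2^{j-1}y_j\big)$. The sum over $j$ is uniform on the odd integers between $-2^t$ and $2^t$. Hence
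$$\mathbb E_y\,\mathrm{Frame}(x,y)=2^{1-t}P(x).\tag{2}$$

*The dial.* Let $A$ be the event that, for every $i$, the $L_i$ rotations of the word $(x_{i,0},\dots,x_{i,L_i-1})$ are distinct. A random word of length $L$ has a proper period with probability at most $\sum_{d\le L/2}2^{d-L}\le2^{1-L/2}$. The lengths are distinct, so
$$\Pr[A]\ge1-\sum_{L\ge8}2^{1-L/2}>\tfrac12.$$
On $A$, let $\theta_i(x)\in\mathbb Z/L_i$ be the starting position of the lexicographically least rotation of word $i$. The event $A$ is invariant under $c$, and $\theta_i(x\circ c)=\theta_i(x)-1$.

The integers $N/L_i$ have greatest common divisor 1. Choose integers $k_i$ such that $\sum_ik_iN/L_i$ is a unit modulo $N$. When the lengths are pairwise coprime, we take every $k_i=1$. On $A$ put
$$\Theta(x)=\sum_ik_i\,\frac N{L_i}\,\theta_i(x)\in\mathbb Z/N.$$
The permutation $c$ shifts $\Theta$ by a unit. So some generator $\gamma$ of $\langle c\rangle$ satisfies $\Theta(x\circ\gamma)=\Theta(x)+1$. In particular $\Theta$ is uniform conditional on $A$.

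For $u\in\{0,\dots,N-1\}$, let $\delta(u)=1$ if $u<N/2$ and $\delta(u)=-1$ otherwise. Set $\mathrm{Dial}(x)=\delta(\Theta(x))$ on $A$, and $\mathrm{Dial}(x)=-1$ off $A$. A shift by one changes $\delta$ at two residues, so for $j\ge0$,
$$\Pr[\gamma^j\mathrm{Dial}\ne\mathrm{Dial}]\le2j/N.\tag{3}$$

*The secret and the function.* Let $U=\{(i,0):i\le m\}$. The sets $\gamma^jU$ with $0\le j<N$ are distinct. Define
$$f=\begin{cases}\mathrm{Label}&\text{if }s_1=1,\\ z_1z_2\,\chi_U(x)&\text{if }(s_1,s_2)=(-1,1),\\ z_1z_2\,\mathrm{Frame}(x,y)&\text{if }(s_1,s_2,s_3)=(-1,-1,1),\\ z_1z_2\,\mathrm{Dial}(x)&\text{if }(s_1,s_2,s_3)=(-1,-1,-1).\end{cases}$$
Write $I_{\rm sec}$, $I_{\rm fr}$ and $I_{\rm dial}$ for the indicators of the last three cases. Their means are $\frac14$, $\frac18$ and $\frac18$.

Every character contributed by those three cases contains both $z_1$ and $z_2$. So the degree-one part of $f$ is that of $\frac12(1+s_1)\,\mathrm{Label}$. Consequently, the degree-one coefficients of $f$ at the controls are distinct nonzero multiples of $2^{-t-5}$, and its other degree-one coefficients are zero.

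For a set $S$ of non-control coordinates, put $\psi_S=I_{\rm fr}\,z_1z_2\,\chi_S$. By (2),
$$\langle f,\psi_S\rangle=2^{-t-2}\hat P(S).\tag{4}$$

*Part 1.* We use an elementary bound. Let $X$ be a nonconstant function on a set of at most $n^3$ equally likely points, with values in $2^{-t-5}\mathbb Z$. Two independent copies $X,X'$ differ with probability at least $n^{-3}$. Since $2^t<8n^2$,
$$\mathrm{Var}\,X=\tfrac12\,\mathbb E(X-X')^2\ge\tfrac12\,n^{-3}\,2^{-2t-10}\ge2^{-17}n^{-7}.\tag{5}$$
Let $h$ be uniform in a subgroup $H\le S_n$ that does not fix $f$. There are three cases.

First, suppose that $H$ moves a control coordinate $j$. Then $\langle hf,\chi_{\{j\}}\rangle=\hat f(\{h^{-1}j\})$, and $h^{-1}j$ is uniform on the orbit of $j$. The coefficient at $j$ differs from that at every other coordinate, so (5) applies.

Second, suppose that $H$ fixes every control but does not fix $P$. Then $\hat P$ is nonconstant on the $H$-orbit of some set $S$ of at most three non-control coordinates. By (4), $\langle hf,\psi_S\rangle=2^{-t-2}\hat P(h^{-1}S)$, and (5) applies again.

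Third, suppose that $H$ fixes the controls and $P$. By the claim, restriction to the cycle coordinates maps $H$ onto a subgroup of $\langle\gamma\rangle$. That subgroup is nontrivial, because $H$ moves $f$. So $hf=\gamma^jf$, with $j$ uniform on a nontrivial subgroup of $\mathbb Z/N$.

Let $\omega=e^{2\pi\mathrm i/N}$. Let $\psi=I_{\rm dial}\,z_1z_2\,\omega^{-\Theta}$ on $A$, and $\psi=0$ off $A$. Then
$$\mathbb E[(\gamma^jf)\,\psi]=\frac{\Pr[A]}{8N}\sum_{u\in\mathbb Z/N}\delta(u+j)\,\omega^{-u}=\omega^j\kappa,$$
where $\kappa$ is the value at $j=0$. Summing the geometric series gives
$$|\kappa|=\frac{\Pr[A]}8\cdot\frac{2\sin(\pi\lceil N/2\rceil/N)}{N\sin(\pi/N)}\ge\frac1{16}\cdot\frac2\pi\cos\frac\pi{2N}\ge\frac1{32}.$$
The mean of $\omega^j$ over a nontrivial subgroup is zero. So the variances of the real and imaginary parts of $\omega^j\kappa$ add up to $|\kappa|^2$. One of the two tests $\mathrm{Re}\,\psi$ and $\mathrm{Im}\,\psi$ then shows that $\lambda_H(f)\ge2^{-11}$.

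*Part 2.* Let $J=\lceil\sqrt N\rceil$, and let $g=\gamma^jf$ with $j$ uniform on $\{0,\dots,J-1\}$. Put $g_0=(1-I_{\rm sec})f$, so that $\mathbb E|g_0|=\frac34$. Since $\gamma$ fixes the label and the frame,
$$\gamma^jf-g_0=I_{\rm dial}\,z_1z_2\,(\gamma^j\mathrm{Dial}-\mathrm{Dial})+I_{\rm sec}\,z_1z_2\,\chi_{\gamma^jU}.$$
By (3), the first term has squared norm at most $\frac18\cdot4\cdot2J/N=J/N$. As $j$ varies, the second terms are pairwise orthogonal, each of squared norm $\frac14$. For $\|\psi\|\le1$, the Cauchy–Schwarz and Bessel inequalities give
$$\mathbb E_j\langle\gamma^jf-g_0,\psi\rangle^2\le\frac{2J}N+\frac1{2J}\le\frac5{\sqrt N}.$$
Lemma B.1 with $\varepsilon=1/12$ yields $\mathrm{Cost}_{\langle c\rangle}(f,1/12)^3+144\ge\sqrt N/5$. The cost is at least 1, so it is $\Omega(N^{1/6})$. ∎

**Proof of Theorem 6.1.** Theorem 4.1 gives
$$\mathrm{Cost}_G(f,\varepsilon)\le\big\lceil\mathrm{Blind}_G(f,\varepsilon)\cdot\max\{5D_G(f),\log|G|\}\big\rceil.\tag{6}$$
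For $G=S_n$, Lemma 4.2 turns this into the stated inequality.

If $a=O(\log^2n/\log\log n)$, then $\sqrt{a\log a}=O(\log n)$. So a polynomial bound on $\mathrm{Blind}$ implies a polynomial bound on $\mathrm{Cost}$. The reverse implication is Proposition 3.3. ∎

**Proof of Theorem 6.2.** *The family.* Let $k$ be the largest integer such that the primes in $[11,k]$ have sum $b\le a/2$. Use these primes as the cycle lengths in Theorem 5.1, and place the cycles and the controls on an initial segment of the coordinates. For large $n$ this uses $b+O(\log b)\le a$ coordinates. At the finitely many remaining lengths put $f_n=1$, with the single feature $\psi_0$.

Chebyshev's estimates give $\sum_{p\le k}p=\Theta(k^2/\log k)$ and $\sum_{p\le k}\log p=\Theta(k)$. Hence $\log N=\Theta(k)=\Theta(\sqrt{a\log a})$, and both displayed bounds follow from Theorem 5.1. If $a=\omega(\log^2n/\log\log n)$, then $\sqrt{a\log a}=\omega(\log n)$, so the cost is super-polynomial.

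*Definability.* Primality and sums of numbers up to $n$ are definable. So are $k$, $b$, $t$ and the position of every coordinate. The label, the event $A$ and the phases $\theta_i$ are first-order conditions over this arithmetic. The secret and the frame require only counting and addition. Since every $k_i=1$, the numbers $N$, $N/L_i$ and $\Theta$ are obtained by iterated multiplication, division and iterated addition. By Section A.2, $f$ is $\mathsf{FOM}$-definable.

Every control is relevant, since its degree-one coefficient is nonzero. Every cycle coordinate is relevant, by (4) and the linear terms of $P$. The relevant coordinates thus form a definable initial segment, and $f$ is presented.

*Membership in $\mathsf{sFOM}_1$.* The indicator $I_{\rm fr}$ is a signed average of the eight characters $\chi_V$ with $V\subseteq\{s_1,s_2,s_3\}$. So, by (4), for each monomial $\chi_S$ of $P$ there is such a $V$ with
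$$\big|\hat f(S\cup\{z_1,z_2\}\cup V)\big|\ge2^{-t-2}.\tag{7}$$
After the constant, list the following features.

1. Each control coordinate, witnessed by its singleton.
2. For each cycle coordinate $e$, the feature $(2I_{\rm fr}-1)\,z_1z_2\,x_e$. It introduces only $e$, and it has a nonzero coefficient at all eight sets $\{e,z_1,z_2\}\cup V$. Its witness is the set given by (7) with $S=\{e\}$.
3. The function $f_n$ itself, which introduces no coordinate. Its witness is the set given by (7) with $S$ an edge of a polygon.

In each case, all earlier features have coefficient zero at the witness. The residual therefore has the same coefficient there as $f_n$, of magnitude at least $2^{-t-5}\ge1/(256n^2)$. The readout gives weight 1 to the last feature and weight 0 to the others. All these features and weights are definable. ∎

**Proof of Theorem 6.3.** Every subgroup $H\le G$ has $\mathrm{meo}(H)\le\mathrm{meo}(G)$, and is soluble if $G$ is. So Lemma 4.3 bounds $D_G(f)$, and part 1 follows from (6).

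For part 2, take $\sigma\in G$ of order $\mathrm{meo}(G)$. If $\sigma$ has no cycle of length at least 8, then $\mathrm{meo}(G)\le\mathrm{lcm}(1,\dots,7)=420$, and a constant function suffices.

Otherwise choose one cycle of $\sigma$ for each length at least 8 that occurs, and let $c$ be the restriction of $\sigma$ to those cycles. Its order $N$ is at least $\mathrm{meo}(G)/420$. Apply Theorem 5.1, using the adjoined coordinates as the controls.

The function $f$ ignores the other cycles of $\sigma$, so $\sigma^jf=c^jf$ for every $j$. The $G$-orbit of $f$ therefore contains its $\langle c\rangle$-orbit, which gives the lower bound on the cost. Part 1 of Theorem 5.1 covers every subgroup of $G$, which gives the upper bound on $\mathrm{Blind}_G$. ∎
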